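# The Complexity of Renormalizing Weighted Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

*We determine the complexity of converting a weighted context-free grammar into the probabilistic context-free grammar (PCFG) that imposes the same distribution on parses. We present an iteration, called the root-corrected Newton method, for the partition numbers that this conversion requires. For a binary grammar with $n$ nonterminals and mean parse sizes at most $\kappa$, it reaches relative error $\varepsilon$ in a number of steps polynomial in $n$, $\log\log\kappa$, and $\log\log(1/\varepsilon)$. Newton's method can need on the order of $\log\kappa$ steps. We deduce that for every grammar with positive rational weights, critical grammars included, polynomially many exact arithmetic operations decide whether the partition numbers are finite and compare them with any rational number. These problems are therefore equivalent, under polynomial-time Turing reductions, to PosSLP, the problem of finding the sign of an integer given by a straight-line program. The same equivalence follows for almost-sure and quantitative termination of probabilistic pushdown automata and recursive Markov chains. Our polynomial bounds count arithmetic operations, not bit operations.*

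## 1. Introduction

This article determines how hard it is to compute the PCFG that represents a Gibbs distribution on parses. We begin with the problem, the earlier work on it, and our results.

### 1.1 Renormalization and Partition Numbers

Give each production $A\to\alpha$ of a context-free grammar a weight $w(A\to\alpha)>0$, and give a parse $\tau$ the product $w(\tau)$ of the weights of its productions. The partition number $Z(A)$ is the total weight of the finite parses rooted in $A$. If the start symbol $S$ has $Z(S)<\infty$, then $w(\tau)/Z(S)$ is a Gibbs distribution whose features are the frequencies of productions.

Chi (1999, Proposition 4) and Abney, McAllester, and Pereira (1999) showed that this distribution is imposed by the production probabilities

$$p(A\to\alpha_1\cdots\alpha_k)=\frac{w(A\to\alpha_1\cdots\alpha_k)\,Z(\alpha_1)\cdots Z(\alpha_k)}{Z(A)},\tag{1}$$

where $Z=1$ on terminals. We call the passage from $w$ to $p$ renormalization. Smith and Johnson (2007) extended it to conditional distributions.

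To use (1), one must know the partition numbers. They form the least nonnegative solution of a polynomial system with nonnegative coefficients, and every such system comes from a grammar. For rational weights they can be irrational, doubly exponentially large or small, or infinite.

### 1.2 Newton's Method and the Mean Size of Parses

The standard tool is Newton's method, whose convergence on these systems was established by Etessami and Yannakakis (2009); see also Nederhof and Satta (2008). It slows down when parses are large.

For instance, give $S\to SS$ weight $p<1/2$ and $S\to a$ weight $1-p$. Then $Z(S)=1$, and the mean size of a parse is $\kappa=1/(1-2p)$. A Newton step turns an error $d$ into $pd^2/(\kappa^{-1}+2pd)$. This is at least $d/4$ while $2pd\ge1/\kappa$, so reaching error $1/\kappa$ takes on the order of $\log\kappa$ steps.

When critical symbols are nested, the effect compounds. Esparza, Kiefer, and Luttenberger (2010) gave systems on which each correct bit costs exponentially many steps in the number of symbols. The general upper bounds of Stewart, Etessami, and Yannakakis (2015) are accordingly exponential in the worst case.

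We add to the Newton step a correction obtained from one scalar quadratic equation per symbol. For a single equation, solving the quadratic Taylor model is a classical method going back to Euler and Cauchy (Traub 1964). A different iteration for nearly critical branching processes was proposed by Meini and Poloni (2011). Our contribution is the multivariate step and a global bound for it: the number of steps is polynomial in the number of symbols and in $\log\log\kappa$ (Section 3, Proposition 1). The bound needs neither connectedness nor any limit on nesting.

### 1.3 Exact Questions about Partition Numbers

Polynomial bounds have been known for special families.

- When the weights are already production probabilities, Etessami, Stewart, and Yannakakis (2012) approximate the partition numbers in polynomial time. They also compare them exactly with a rational number in polynomially many arithmetic operations.
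- Etessami, Stewart, and Yannakakis (2013) give a polynomial-time approximation for the product of a PCFG with a deterministic finite automaton, provided critical components are nested to bounded depth.
- Approximation for probabilistic one-counter automata is treated by Etessami, Wojtczak, and Yannakakis (2010) and by Stewart, Etessami, and Yannakakis (2015).

For general weights, the best upper bound known to us goes through the existential theory of the reals, which lies in PSPACE. The lower bound is PosSLP-hardness (Etessami and Yannakakis 2009).

Our main result is that this lower bound is the true complexity. Proposition 2 shows that, for any grammar with rational weights, polynomially many arithmetic operations decide whether $Z(S)$ is finite. If it is, they also find the exact sign of any polynomial in the partition numbers that is given by a straight-line program. The last part of the argument, from very accurate approximations to exact signs, follows Tiwari (1992) and Etessami, Stewart, and Yannakakis (2012).

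### 1.4 Probabilistic Pushdown Automata

The termination probabilities of a probabilistic pushdown automaton, or equivalently of a recursive Markov chain, are partition numbers of a weighted grammar (Esparza, Kučera, and Mayr 2006; Etessami and Yannakakis 2009). This grammar is generally not a PCFG, and even the question of whether the automaton halts with probability one has had the same gap between its bounds. Corollary 2 shows that this question is equivalent to PosSLP. It also reduces to PosSLP the finiteness of the expected running time, which Winkler and Katoen (2023) decide in PSPACE.

### 1.5 Summary

The proof assigns to each set of symbols a ratio of determinants, which measures how ill-conditioned the equations for that set still are. Given a well-conditioned set, the method quickly solves the equations for that set together with any one further symbol. For at least one such symbol, doing so removes a fixed fraction of the logarithm of the excess ill-conditioning. Hence the well-conditioned set grows until it contains every symbol.

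We do not prove a polynomial bound on bit operations. By Proposition 3, such a bound exists if and only if PosSLP is in P. Nor do we analyze the method in floating-point arithmetic.

Section 2 fixes notation, and Section 3 defines the method. Section 4 studies the conditioning of sets of symbols, and Section 5 proves the rate of convergence. Section 6 extends the computation to critical and divergent grammars. Section 7 gives the consequences for complexity.

## 2. Notations and Definitions

**Definition 1**

A weighted grammar is a finite context-free grammar with a positive weight on each production. Null and unit productions are allowed. We identify the nonterminals with $N=\{1,\dots,n\}$. The size $|\tau|$ of a parse is its number of nonterminal nodes.

The grammar is *binary* if no right-hand side has more than two nonterminals. It is *reduced* if every nonterminal occurs in a finite parse rooted in $S$.

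Any grammar with $Z(S)>0$ can be made binary and reduced in polynomial time without changing the partition numbers of the symbols that remain. In a reduced grammar, $Z(S)<\infty$ implies $0<Z(A)<\infty$ for all $A$.

**Definition 2**

For a binary grammar, let $P_A(x)$ be the sum, over the productions $A\to\alpha$, of $w(A\to\alpha)$ times the product of $x_C$ over the occurrences of nonterminals $C$ in $\alpha$. Write $q=(Z(A))_{A\in N}$. This vector is the increasing limit of $0,P(0),P(P(0)),\dots$. Hence it is finite if and only if some $x\ge0$ has $P(x)\le x$, and it is then the least such $x$. Inequalities between vectors or matrices are entrywise.

Let $J(x)$ be the Jacobian of $P$. Let $Q(x,y)$ be the symmetric bilinear map such that $Q(x)=Q(x,x)$ is the quadratic part of $P$. All coefficients are nonnegative, and

$$P(x+y)=P(x)+J(x)y+Q(y),\qquad J(x+y)v=J(x)v+2Q(y,v).\tag{2}$$

Put $r(x)=P(x)-x$. We call $x$ a *lower point* if $0\le x\le q$ and $r(x)\ge0$.

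**Definition 3**

A straight-line program builds a value from $0$, $1$, and its inputs, if any, by additions, subtractions, and multiplications. PosSLP asks whether a program without inputs produces a positive integer.

An *arithmetic operation* is an exact addition, subtraction, multiplication, division, or comparison. A problem with binary input can be decided by an algorithm that runs in polynomial time, counting each arithmetic operation on rationals as one step, exactly when it belongs to $\mathrm P^{\mathrm{PosSLP}}$ (Allender et al. 2009).

From here to the end of Section 5 we assume the following.

1. The grammar is binary, and $0<q_A<\infty$ for every $A$.
2. Under (1), the mean size of a parse rooted in $A$ is at most $\kappa<\infty$ for every $A$.

The mean matrix of (1) has entries $J(q)_{AC}\,q_C/q_A$. So the second assumption says that $J(q)$ has spectral radius less than one and

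$$(I-J(q))^{-1}q\le\kappa q.\tag{3}$$

We write $\ell(u)=\log_2\log_2(4u)$ for $u\ge1$.

**Definition 4**

Let $0\le x\le q$ and $W\subseteq N$. A relation holds *on $W$* if it holds in the coordinates belonging to $W$.

Let $J_W(x)$ be the $W\times W$ block of $J(x)$, and let $G_W(x)=(I-J_W(x))^{-1}=\sum_{k\ge0}J_W(x)^k$. Both are padded with zeros when applied to vectors indexed by $N$. For $i\in W$, let $h^i_W(x)$ be the $i$th column of $G_W(x)$ divided by $G_W(x)_{ii}$. We omit the subscript when $W=N$.

The following standard facts will be used throughout. In applying them, note that $J(x)v\ge J_W(x)v$ whenever $v\ge0$, and that the two agree on $W$ whenever $v$ vanishes off $W$.

**Lemma 1**

1. If $v\ge J_W(x)v+u$ on $W$, then $v\ge G_W(x)u$ on $W$. The same holds with both inequalities reversed.
2. The vector $h=h_W^i(x)$ satisfies $h_i=1$ and $h\ge J(x)h$ on $W$, with equality on $W\setminus\{i\}$. If $v\ge J_W(x)v$ on $W\setminus\{i\}$, then $v\ge v_ih$ on $W$. This implication also holds with both inequalities reversed.
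3. If $H$ is a nonnegative matrix of order at most $n$ with spectral radius less than one, then

$$-\log\det(I-H)=\sum_{k\ge1}\frac{\operatorname{tr}H^k}{k},\qquad (I-H)^{-1}\le\frac{I+H+\dots+H^{n-1}}{\det(I-H)}.$$

**Proof**

For item 1, multiply by $G_W(x)\ge0$. The first assertion of item 2 follows from $(I-J_W)G_W=I$. For the second, apply item 1 on $W\setminus\{i\}$ to $v-v_ih$.

The trace formula is the series for $-\log(1-\lambda)$ summed over the eigenvalues. It shows that all principal minors of $I-H$ lie in $(0,1]$. By cofactor expansion, $\det(I-H)\,(I-H)^{-1}_{jk}$ is a sum over self-avoiding paths from $j$ to $k$. Each path contributes the product of its entries of $H$, times the principal minor of $I-H$ on the indices it does not visit. Such a path has fewer than $n$ edges, which gives the inequality. □

## 3. The Root-Corrected Newton Method

Let $x$ be a lower point, and abbreviate $G=G(x)$, $r=r(x)$, and $h^i=h^i(x)$. For each $i\in N$ put

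$$a_i=[Gr]_i,\qquad c_i=[GQ(h^i)]_i,\qquad t_i=\frac{2a_i}{1+\sqrt{1-4a_ic_i}}.\tag{4}$$

Thus $t_i$ is the least nonnegative root of $t=a_i+c_it^2$.

A *step with tolerance $\sigma$*, where $0\le\sigma\le1$, chooses numbers $s_i\in[(1-\sigma)t_i,\,t_i]$ and moves to

$$x'=x+G\Big(r+\max_{i\in N}\,s_i^2\,Q(h^i)\Big).\tag{5}$$

The maximum is taken in each coordinate. Without it, (5) is the Newton step. The tolerance allows the square roots to be approximated. A step costs $O(n^4)$ arithmetic operations and $n$ square roots. A *run* is a sequence of steps starting at $0$.

**Lemma 2**

The step is well defined, $x'$ is a lower point, and $x'\ge x$. Moreover, $x'_i\ge x_i+(1-\sigma)t_i$ for every $i$, and

$$x'\ge P(z)+J(z)(x'-z)\qquad\text{whenever }0\le z\le x.\tag{6}$$

**Proof**

By (2), the error $e=q-x$ satisfies $e=r+J(x)e+Q(e)$. Lemma 1 gives $e\ge e_ih^i$, so

$$e_i=a_i+[GQ(e)]_i\ge a_i+c_ie_i^2.$$

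Hence the root $t_i$ exists and lies in $[0,e_i]$. Also $s_i\le a_i+c_is_i^2$, since $0\le s_i\le t_i$.

Let $m$ be the maximum in (5), and put $y=x'-x=G(r+m)\ge0$. Since $s_ih^i\le e$ for all $i$, we have $m\le Q(e)$, and so $y\le e$.

Next, $y\ge J(x)y$ and $y_i\ge a_i+c_is_i^2\ge s_i$. Therefore $y\ge s_ih^i$ for all $i$, and $m\le Q(y)$. By (2),

$$P(x')-x'=Q(y)-m\ge0.$$

Finally, for $0\le z\le x$, the same identity gives $x'\ge P(x')-Q(y)\ge P(x')-Q(x'-z)$, which is (6). □

**Proposition 1**

Under the two assumptions of Section 2, let $0\le\sigma\le\kappa^{-2}\exp(-20n^2)$ and $0<\varepsilon\le1/2$. Every run with tolerance $\sigma$ satisfies $(1-\varepsilon)q\le x\le q$ after

$$O\Big(n^2\,\ell(\kappa)\,\big(n^2+\ell(\kappa)\big)^2+\ell(1/\varepsilon)\Big)$$

steps. The implied constant is absolute, and the weights may be arbitrary positive reals.

The proof occupies the next two sections.

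## 4. Conditioning of Sets of Symbols

Suppose $0\le x\le q$ and $x\le P(x)$ on $W$. Iterate $P$ on the coordinates in $W$, holding the others fixed. The iterates increase to a limit $x[W]\le q$, which we call the *partial solution* on $W$ from $x$. It satisfies $x[W]=P(x[W])$ on $W$. It is the least $z\ge x$ that agrees with $x$ off $W$ and has $z\ge P(z)$ on $W$.

For $0\le x\le q$, define

$$\varphi_W(x)=\log\frac{\det(I-J_W(x))}{\det(I-J_W(q))}=\sum_{k\ge1}\frac{\operatorname{tr}J_W(q)^k-\operatorname{tr}J_W(x)^k}{k},\tag{7}$$

with $\varphi_\emptyset=0$. Partial solutions and the functions $\varphi_W$ appear only in the analysis.

**Lemma 3**

Let $x$ and $z$ lie between $0$ and $q$.

1. The function $\varphi_W$ is nonincreasing, and $0\le\varphi_W(x)\le n\log\kappa$.
2. If $\eta\ge0$ and $x\ge z-\eta q$, then $\varphi_W(x)\le\varphi_W(z)+n\kappa\eta$.
3. If $W=U\cup\{i\}$ with $i\notin U$, then $\varphi_W(x)-\varphi_U(x)=\log\big(G_W(q)_{ii}/G_W(x)_{ii}\big)$.

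**Proof**

By (3), the diagonal entries of $G(q)$ and the absolute values of its eigenvalues are at most $\kappa$. Item 1 follows from (7), because $\varphi_W(x)\le\log\det G(q)$.

For item 2, put $z^-=\min(x,z)$. Then $0\le J(z)-J(z^-)\le\eta J(q)$. Telescoping the $k$th powers in (7) gives

$$\varphi_W(x)-\varphi_W(z)\le\varphi_W(z^-)-\varphi_W(z)\le\eta\sum_{k\ge1}\operatorname{tr}J(q)^k\le n\kappa\eta.$$

Item 3 is Cramer's rule. □

The next lemma turns a bound on determinants into a bound on vectors.

**Lemma 4**

Let $0\le x\le z\le q$ and $f=z-x$. Suppose $\varphi_W(x)-\varphi_W(z)\le b$, and put $K=2^n\exp(b)$. If $v\ge0$ and

$$v\ge J(x)v+Q(f,v)\quad\text{on }W,\tag{8}$$

then $G_W(z)Q(f,v)\le Kv$. In particular, this conclusion holds if $v\ge0$ and $v\ge J(z)v$ on $W$.

**Proof**

Put $H=G_W(x)\big(J_W(z)-J_W(x)\big)\ge0$. Expanding the powers of $J_W(z)$ gives $G_W(z)=\sum_kH^kG_W(x)$. This series converges, so $H$ has spectral radius less than one. Also $I-J_W(z)=(I-J_W(x))(I-H)$, so $\det(I-H)\ge\exp(-b)$.

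By (8) and Lemma 1, $G_W(x)Q(f,v)\le v$. By (2), it follows that $Hv\le2v$. Item 3 of Lemma 1 now gives, on $W$,

$$G_W(z)Q(f,v)\le(I-H)^{-1}v\le\exp(b)\,(1+2+\dots+2^{n-1})\,v.$$

The last assertion holds because $J(z)v=J(x)v+2Q(f,v)$. □

Solving the equations on $W$ need not make $\varphi_W$ small, since $J_W$ depends on the coordinates held fixed. However, for any $U$ there is one further symbol for which this dependence is weak enough.

**Lemma 5**

Let $x$ be a lower point and $U\ne N$. There is an $i\notin U$ such that, with $W=U\cup\{i\}$ and $D=\varphi_W(x)-\varphi_W(x[W])$,

$$\varphi_W(x)-\varphi_U(x)\le2D+5n.$$

**Proof**

Put $e=q-x$. Suppose first that $e$ vanishes off $U$, and take any $i\notin U$. Then $q-x[W]\le J_W(q)(q-x[W])$, so $x[W]=q$. Thus $D=\varphi_W(x)$, and the claim holds.

Otherwise, let $v\ge0$ be the vector with $v=e$ off $U$ and $v=J(q)v$ on $U$. There is an $i\notin U$ with

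$$e_i>0\quad\text{and}\quad[J(q)v]_i\le v_i.$$

If there were none, we would have $J(q)v\ge v\ne0$, which is impossible for spectral radius less than one. Fix such an $i$, and put

$$z=x[W],\quad f=z-x,\quad g=q-z,\quad\Gamma=G_W(q),\quad K=2^n\exp(D).$$

We bound $[\Gamma Q(e)]_i$ by expanding $Q(e)=Q(g)+2Q(f,g)+Q(f)$.

On $W$ we have $v\ge J(q)v$ and

$$g=J(z)g+Q(g)=J(q)g-Q(g).$$

Since $v-g$ vanishes off $W$, Lemma 1 gives $\Gamma Q(g)\le v-g$. In particular,

$$[\Gamma Q(g)]_i\le e_i.\tag{9}$$

On $W$ we also have $g\ge J(z)g$ and $f=r(x)+J(x)f+Q(f)$. Lemma 4 therefore gives

$$G_W(z)Q(f,g)\le Kg,\qquad G_W(z)Q(f)\le Kf.$$

Insert these bounds in the identity $\Gamma=G_W(z)+\Gamma\big(J_W(q)-J_W(z)\big)G_W(z)$. By (2), we obtain

$$\Gamma Q(f,g)\le Kg+2K\,\Gamma Q(g),\qquad\Gamma Q(f)\le Kf+2K\,\Gamma Q(f,g).$$

By (9), the $i$th coordinates are at most $3Ke_i$ and $(K+6K^2)e_i$, respectively. Hence

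$$[\Gamma Q(e)]_i\le(6K^2+7K+1)\,e_i.$$

Now let $h=h_W^i(x)$. Since $e\ge J(x)e$, we have $e\ge e_ih$. Take the $(i,i)$ entry of $\Gamma=G_W(x)+\Gamma\big(J_W(q)-J_W(x)\big)G_W(x)$. As $K\ge2$, this gives

$$\frac{\Gamma_{ii}}{G_W(x)_{ii}}=1+2[\Gamma Q(e,h)]_i\le1+\frac{2[\Gamma Q(e)]_i}{e_i}\le20K^2.$$

The lemma follows from item 3 of Lemma 3, because $\log(20K^2)\le2D+5n$. □

## 5. Convergence of the Method

We first show that a run quickly catches up with the partial solution on a well-conditioned set. This part uses only (6), so it also holds for Newton's method.

**Lemma 6**

Suppose a run has reached a point at least as large as $x^0$, where $x^0\ge0$, $x^0\le P(x^0)$ on $U$, and $\varphi_U(x^0)\le b$. Let $z=x^0[U]$ and $0<\varepsilon\le1/2$. After $O(n+b+\ell(1/\varepsilon))$ further steps, the iterate is at least $z-\varepsilon(z-x^0)$.

**Proof**

Put $f=z-x^0$ and $K=2^n\exp(b)$. By Lemma 4, $G_U(z)Q(f)\le Kf$.

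For consecutive iterates $x$ and $x'$, let $d=\max(z-x,0)$ and $d'=\max(z-x',0)$. These vanish off $U$, and $d'\le d\le f$. On $U$,

$$z=P(z-d)+J(z-d)d+Q(d).$$

Subtract (6), applied at the point $z-d\le x$. This gives $z-x'\le J(z-d)d'+Q(d)$ on $U$. The right-hand side is nonnegative, so on $U$,

$$d'\le J(z-d)d'+Q(d)\le J(z)d'-2Q(d')+Q(d).$$

By Lemma 1,

$$d'+2\,G_U(z)Q(d')\le G_U(z)Q(d).\tag{10}$$

Thus $G_U(z)Q(d)$ is at least halved by every step, and $d\le2^{-k}Kf$ after $k+1$ steps. So $d\le f/(2K)$ after $O(\log K)$ steps.

Inequality (10) also shows that $d\le\eta f$ implies $d'\le K\eta^2f$. From then on, the bound $K\eta\le1/2$ is squared at every step. □

The correction in (5) allows one more symbol, however close to critical the enlarged set may be.

**Lemma 7**

Let $0<\varepsilon\le1/2$, and let $x$ be an iterate of a run with tolerance $\sigma\le\varepsilon$. Suppose $\varphi_U(x)\le b$. Let $i\notin U$, $W=U\cup\{i\}$, and $K=2^n\exp(b)$. After $O\big((n+b+\ell(1/\varepsilon))^2\big)$ further steps, the iterate is at least

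$$x[W]-(16K+\kappa)\,\varepsilon q.$$

**Proof**

We compare the run with a slightly smaller system, whose partial solutions on $U$ it overtakes in finitely many steps. Put

$$\theta=1-\varepsilon,\qquad P^*(v)=P(v)-\varepsilon r(x).$$

The map $P^*$ is nondecreasing on nonnegative vectors, satisfies (2) with the same $J$ and $Q$, and has $x\le P^*(x)$. So partial solutions are defined for it as well.

Let $z^*$ be its partial solution on $W$ from $x$, and put $f=z^*-x$ and $h^*=h^i_W(z^*)$. For $0\le y\le f_i$, let $z(y)$ be its partial solution on $U$ from $x+y\mathbf 1_i$, where $\mathbf 1_i$ is the $i$th unit vector. Then $z(y)\le z^*\le x[W]$.

*Preliminary bounds.* The difference $g=x[W]-z^*$ satisfies $g\le\varepsilon r(x)+J(q)g$. Since $r(x)\le q$, (3) gives

$$x[W]-z^*\le\varepsilon\kappa q.\tag{11}$$

On $U$ we have $f=\theta r(x)+J(x)f+Q(f)$ and $h^*=J(z^*)h^*$. By Lemma 4,

$$G_U(z^*)Q(f)\le Kf,\qquad G_U(z^*)Q(f,h^*)\le Kh^*.\tag{12}$$

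Moreover, $f\ge J(z^*)f-Q(f)$ on $U$, and $f-f_ih^*$ vanishes off $U$. Lemma 1 and (12) give $f-f_ih^*\ge-Kf$, so $f_ih^*\le2Kf$.

Write $y=(1-\delta)f_i$ with $0\le\delta\le1$, and put $d=z^*-z(y)$. If $f_i=0$, we take $\delta=0$. Since $d\le J(z^*)d$ on $U$, Lemma 1 gives

$$d\le d_ih^*\le2K\delta f.\tag{13}$$

We now divide the run into stages. At the start of a stage, the $i$th coordinate of the iterate is at least $x_i+y/\theta$. The first stage has $y=0$.

*Overtaking $z(y)$.* Apply Lemma 6 with $x^0=x+(y/\theta)\mathbf 1_i$, and put $v=x^0[U]-x$. After $O(n+b+\ell(1/\varepsilon))$ steps, the iterate is at least $x+\theta v$.

On $U$ we have $v=r(x)+J(x)v+Q(v)$, and hence

$$\theta v\ge\theta r(x)+J(x)\theta v+Q(\theta v).$$

This says that $x+\theta v\ge P^*(x+\theta v)$ on $U$. Since $\theta v_i=y$, it follows that $x+\theta v\ge z(y)$.

So the iterate is now at least $z=z(y)$. If $\delta\le8\varepsilon$, then (11) and (13) finish the proof. Otherwise the stage continues for two more steps.

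*The next two steps.* Let $x'$ and $x''$ be the next two iterates. Put

$$X=x'-z\ge0,\qquad h=h_W^i(z),\qquad r^*=P^*(z)-z.$$

Note that $r^*=0$ on $U$. By (6), $X\ge J(z)X$ on $U$, so $X\ge X_ih$.

Let $t$ be the root $t_i$ of (4) at $x'$, and let $h'=h^i(x')$. Lemma 1 gives $h'\ge h$. The vector

$$Y=G(x')\big(r(x')+t^2Q(h')\big)$$

has $Y_i=t$ and $Y\ge J(x')Y$, so $Y\ge th'\ge th$. By (2),

$$x'+Y=P(x'+Y)-Q(Y)+t^2Q(h').$$

Expand $P$ at $z$, and put $\xi=X_i+t$. We get

$$\begin{aligned}X+Y&\ge r^*+J(z)(X+Y)+Q(X)+2Q(X,Y)+t^2Q(h')\\&\ge r^*+J(z)(X+Y)+\xi^2Q(h).\end{aligned}$$

Apply Lemma 1 on $W$ and take the $i$th coordinate:

$$\xi\ge a+c\,\xi^2,\qquad\text{where }a=[G_W(z)r^*]_i,\quad c=[G_W(z)Q(h)]_i.\tag{14}$$

By Lemma 2, the actual iterate satisfies

$$x''_i-x_i\ge y+X_i+\theta t\ge\theta(y+\xi).\tag{15}$$

*The size of the gain.* We show that $\xi$ covers most of the remaining distance $d_i$. On $W$ we have $d=r^*+J(z)d+Q(d)$. Hence

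$$d_i=a+\gamma,\qquad\text{where }\gamma=[G_W(z)Q(d)]_i.$$

On $W$ we also have

$$h^*\ge J(z^*)h^*=J(z)h^*+2Q(d,h^*).\tag{16}$$

Thus $2G_W(z)Q(d,h^*)\le h^*$. Together with $d\le d_ih^*$, this gives $\gamma\le d_i/2$.

On $U$, (16) is an equality and $h=J(z)h$. Using (13) and then (12),

$$h^*-h=2G_U(z)Q(d,h^*)\le4K\delta\,G_U(z^*)Q(f,h^*)\le\zeta h^*,\qquad\zeta=4K^2\delta.$$

If $\zeta\le1$, it follows that $d_ih\ge(1-\zeta)d$, and therefore $cd_i^2\ge(1-2\zeta)\gamma$. For $\zeta>1$ this last inequality is trivial.

Put $\mu=\max(0,\,1-\xi/d_i)$. Since $\xi\ge a\ge d_i/2$, we have $\mu\le1/2$. If $\mu>0$, then (14) gives

$$\mu d_i\le\gamma\big(1-(1-2\zeta)(1-\mu)^2\big)\le\frac{d_i}{2}\big(2\mu-\mu^2+2\zeta\big).$$

So $\mu^2\le2\zeta$. In all cases, $\mu\le\min(1/2,\,3K\sqrt\delta)$.

*The number of stages.* By (15), the next stage can start with $y'=\min\big(f_i,\,\theta^2(y+\xi)\big)$. The corresponding $\delta'$ satisfies

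$$\delta'\le\min\big(1/2,\,3K\sqrt\delta\big)\,\delta+2\varepsilon.$$

While $\delta>8\varepsilon$, this gives $\delta'\le3\delta/4$. Once $\delta\le(6K)^{-4}$, it gives $\delta'\le\max(4\varepsilon,\delta^{5/4})$. Hence $\delta\le8\varepsilon$ after $O(\log K+\ell(1/\varepsilon))$ stages. □

**Proof of Proposition 1**

Put $b_k=14nk$. We build a set $U$, one symbol at a time, such that the current iterate $x$ satisfies $\varphi_U(x)\le b_{|U|}$. This holds for $U=\emptyset$. By Lemma 3, it remains true for a given $U$ as the run continues.

Let $|U|=k<n$. For $i\notin U$, define the excess

$$E_i=\varphi_{U\cup\{i\}}(x)-b_k.$$

If some $E_i\le14n$, add $i$ to $U$. Otherwise take $i$, $W$, and $D$ from Lemma 5. Then $D\ge(E_i-5n)/2$.

Apply Lemma 7 with $b=14n^2$ and with $\varepsilon_1=\kappa^{-2}\exp(-20n^2)$ in place of $\varepsilon$. These values give $(16K+\kappa)\varepsilon_1\le1/(n\kappa)$. After a round of $O((n^2+\ell(\kappa))^2)$ steps, the iterate is therefore at least $x[W]-q/(n\kappa)$. By item 2 of Lemma 3, $\varphi_W$ has fallen by at least

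$$D-1\ge\frac{E_i-7n}{2}\ge\frac{E_i}{4}.$$

So each round multiplies one excess by at most $3/4$ and increases none. Every excess starts at or below $n\log\kappa$. Hence a symbol is added to $U$ within $O(n\,\ell(\kappa))$ rounds, and $U=N$ after $O(n^2\ell(\kappa))$ rounds.

At that point $\varphi_N(x)\le14n^2$. Since $x[N]=q$, Lemma 6 reaches relative error $\varepsilon$ in $O(n^2+\ell(1/\varepsilon))$ more steps. □

## 6. Critical and Divergent Grammars

We now drop the assumptions of Section 2 and take the weights to be rational, written in binary. The mean size of parses may be infinite, and so may $Z(S)$. We need one result from real algebraic geometry.

**Theorem 1 (Basu, Pollack, and Roy 2006, Theorem 14.16)**

Consider a prenex formula over the reals with one free variable and $m$ quantified variables in at most two blocks. Suppose its polynomials have degree at most three and integer coefficients of at most $\beta$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of at most $\beta\,2^{O(m^2)}$ bits.

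Write $T(k)=2^{2^k}$. A boundary point of the set defined by such a formula is a root of one of the resulting nonzero polynomials. By Cauchy's bound on roots, every nonzero boundary point has absolute value between $1/T(k)$ and $T(k)$, where $k$ is a fixed polynomial in the length of the formula.

The numbers $T(k)$ and $1/T(k)$ can be computed by $k$ squarings. They can likewise be named inside a formula with $k+1$ auxiliary variables.

**Proposition 2**

Given a reduced grammar with positive rational weights, each of the following can be done with a number of arithmetic operations polynomial in the length of the input.

1. Decide whether $Z(S)<\infty$.
2. If $Z(S)<\infty$, and $k$ is given in unary, compute a rational vector $x$ with $(1-2^{-2^k})q\le x\le q$.
3. If $Z(S)<\infty$, and a polynomial $F$ is given by a straight-line program, decide whether $F(q)$ is negative, zero, or positive.

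**Proof**

Make the grammar binary. Below, "poly" denotes a fixed polynomial in the input length, which may differ between occurrences.

*Square roots.* Let $\Delta\in[0,1]$ and $\sigma=1/T(m)$. In $O(m)$ operations we can find $\omega$ with $\sqrt\Delta\le\omega\le\sqrt\Delta+\sigma$, as follows.

If $\Delta\le\sigma^2$, take $\omega=\sigma$. Otherwise start from $\omega=1$, and for $j=m,\dots,0$ divide $\omega$ by $T(j)$ whenever this preserves $\omega^2\ge\Delta$. The result lies in $[\sqrt\Delta,2\sqrt\Delta]$. Then apply $\omega\mapsto(\omega+\Delta/\omega)/2$ a total of $m+1$ times. Each application keeps $\omega\ge\sqrt\Delta$ and turns a relative error $\eta$ into at most $\eta^2/2$.

With $\Delta=1-4a_ic_i$, the choice $s_i=2a_i/(1+\omega)$ gives a step with tolerance $\sigma$.

*Damping.* Suppose $q$ is finite. Let $q^{(\varepsilon)}$ be the least nonnegative solution of $x=(1-\varepsilon)P(x)$. Its coordinates are the sums $\sum_\tau(1-\varepsilon)^{|\tau|}w(\tau)$, so $q^{(\varepsilon)}\uparrow q$ as $\varepsilon\downarrow0$.

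The number $q_j$ is the left endpoint of $\{x_j:x\ge0,\ P(x)\le x\}$, and similarly for $q^{(1/2)}_j$. By Theorem 1, there is an $R=T(\mathrm{poly})$, depending only on the input length, such that

$$1/R\le q_j^{(1/2)}\le q_j\le R\qquad\text{for all }j.$$

Let $0<\varepsilon\le1/2$. Put $v=q-q^{(\varepsilon)}$ and $H=(1-\varepsilon)J(q^{(\varepsilon)})$, the Jacobian of the damped system at its solution. By (2), $v\ge\varepsilon q+Hv$. Thus $v$ is positive and $Hv<v$, so $H$ has spectral radius less than one. Also

$$(I-H)^{-1}q^{(\varepsilon)}\le(I-H)^{-1}q\le v/\varepsilon\le(R^2/\varepsilon)\,q^{(\varepsilon)}.$$

The damped grammar therefore satisfies (3) with $\kappa=R^2/\varepsilon$. For $\varepsilon=1/T(\mathrm{poly})$, Proposition 1 yields, in polynomially many operations, a rational vector $x$ with

$$(1-\varepsilon)q^{(\varepsilon)}\le x\le q^{(\varepsilon)}.\tag{17}$$

*Item 1.* Whether or not $q$ is finite, take the above $R$ and consider

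$$\{\eta\in[0,1]:\ (1-\eta)P(x)\le x\text{ for some }x\in[0,R]^n\}.$$

By compactness, this is a closed interval $[\eta_0,1]$. We have $\eta_0=0$ exactly when $q$ is finite. By Theorem 1, we can choose $\varepsilon=1/T(\mathrm{poly})$ so that $\eta_0>0$ implies $\eta_0>2\varepsilon$.

Run the computation leading to (17) for its prescribed number of steps. Answer "infinite" if it meets a singular matrix or a value $1-4a_ic_i$ outside $[0,1]$. Otherwise, answer "finite" exactly when its output satisfies

$$x\in[0,R]^n\quad\text{and}\quad(1-2\varepsilon)P(x)\le x.$$

If $q$ is infinite, no vector passes this test. If $q$ is finite, the computation succeeds, and (17) gives $(1-\varepsilon)^2P(x)\le(1-\varepsilon)q^{(\varepsilon)}\le x$. So the test is passed.

*Item 2.* Let $\delta=1/T(k+1)$. The set of $\varepsilon\in[0,1/2]$ with $q^{(\varepsilon)}\ge(1-\delta)q$ is an interval of positive length containing $0$. It is defined by

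$$\forall x\ge0\ \exists y\ge0:\quad(1-\varepsilon)P(x)\le x\ \Longrightarrow\ \big(P(y)\le y\ \text{ and }\ (1-\delta)y\le x\big).$$

By Theorem 1, it contains $\varepsilon=1/T(\mathrm{poly})$, which we may take to be at most $\delta$. Then (17) gives $x\ge(1-2\delta)q\ge(1-1/T(k))q$.

*Item 3.* The singleton $\{F(q)\}$ is defined by a formula with two blocks. It says that there are an $x\ge0$ with $P(x)\le x$ and values for the lines of the program on input $x$, such that $x\le y$ for all $y\ge0$ with $P(y)\le y$. Hence either $F(q)=0$ or $|F(q)|\ge\eta$, for a known $\eta=1/T(\mathrm{poly})$.

By induction on the lines of the program, the partial derivatives of $F$ on $[0,R]^n$ have absolute value at most $T(\mathrm{poly})$. So item 2, with polynomial $k$, gives an $x$ with $|F(x)-F(q)|<\eta/2$. Comparing $F(x)$ with $\pm\eta/2$ determines the sign. □

## 7. Complexity of Renormalization and of Termination

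Item 3 of Proposition 2 lets an algorithm compute with the partition numbers as though they were known exactly. It stores each intermediate value as a quotient of two straight-line programs in $q$, and it calls item 3 for each comparison.

**Corollary 1**

For a reduced grammar with positive rational weights, deciding whether $Z(S)<\infty$ is in $\mathrm P^{\mathrm{PosSLP}}$. When $Z(S)<\infty$, the following can also be done in polynomial time with a PosSLP oracle.

1. Compare any partition number, or any production probability in (1), with a given rational number.
2. Compute all the probabilities in (1) to $k$ binary places, with $k$ given in unary.
3. Decide whether the renormalized PCFG is subcritical, or equivalently whether its parses have finite mean size.

**Proof**

The first assertion is item 1 of Proposition 2. Item 1 here is a sign test, and item 2 follows by bisection.

The mean matrix $\mathbf M$ of (1) has entries that are rational functions of $q$. Its spectral radius is less than one exactly when $I-\mathbf M$ has a nonnegative inverse, which Gaussian elimination decides. The mean size of parses is $\sum_k[\mathbf M^k\mathbf 1]_S$. Since all symbols are reachable from $S$, it is finite under exactly the same condition. □

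The oracle cannot be avoided unless PosSLP is in P. The following reduction uses a device of Etessami and Yannakakis (2009), in which each number is computed together with its complement.

**Proposition 3**

For grammars with positive rational weights, deciding whether $Z(S)<\infty$ is equivalent to PosSLP under polynomial-time Turing reductions. So is comparing a finite partition number with a rational number.

**Proof**

Corollary 1 gives one direction. For the other, take a program that computes an integer. By keeping positive and negative parts separately, write the integer as $a-b$, where $a$ and $b$ are computed without subtraction.

Represent every intermediate value as $u/m$, with $u,m\in[0,1]$ and $m>0$, using

$$\frac um\cdot\frac{u'}{m'}=\frac{uu'}{mm'},\qquad\frac um+\frac{u'}{m'}=\frac{(um'+u'm)/2}{(mm'+0)/2}.$$

Cross-multiplying gives numbers $\alpha$ and $\beta$, built from $0$ and $1$ by products and averages, such that $a>b$ if and only if $\alpha>\beta$.

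The complements of these numbers can be built alongside them without subtraction. Indeed, $1-uv=(1-u)+u(1-v)$, and the complement of an average is the average of the complements. So there is a nonrecursive weighted grammar of polynomial size with a symbol $C$ such that $Z(C)=\beta+(1-\alpha)$. Then $a>b$ exactly when $Z(C)<1$.

Finally, add a start symbol with the production $S\to CS$ and one terminal production, both of weight one. Then $Z(S)=\sum_{k\ge0}Z(C)^k$, which is finite exactly when $a>b$. □

A probabilistic pushdown automaton in state $s$ with top stack symbol $X$ chooses a move $sX\to s'\alpha$ at random. We take $|\alpha|\le2$, as usual. It terminates when its stack is empty.

**Corollary 2**

For probabilistic pushdown automata and recursive Markov chains with rational transition probabilities, each of the following is equivalent to PosSLP under polynomial-time Turing reductions.

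1. Deciding whether termination has probability one.
2. Comparing a termination probability with a given rational number.
3. Computing a termination probability to $k$ binary places, with $k$ given in unary.

In addition, deciding whether the expected running time is finite is in $\mathrm P^{\mathrm{PosSLP}}$.

**Proof**

Etessami and Yannakakis (2009) prove that the two models translate into each other in polynomial time, and that PosSLP reduces to each of the three problems.

For the upper bounds, use the standard grammar with symbols $[sXt]$. The moves $sX\to s'$, $sX\to s'Y$, and $sX\to s'YY'$ give, respectively, the productions

$$[sXs']\to\epsilon,\qquad[sXt]\to[s'Yt],\qquad[sXt]\to[s'Yu]\,[uY't],$$

for all states $t$ and $u$. Each production is weighted by the probability of its move.

Parses rooted in $[sXt]$ correspond one to one with computations that start from $sX$ and empty the stack in state $t$. The weight of the parse is the probability of the computation, and its size is the number of moves. Thus termination probabilities are partition numbers or sums of them, and Proposition 2 applies.

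The expected running time is finite exactly when termination has probability one and the corresponding parses have finite mean size. Corollary 1 decides both conditions. □

Our last consequence concerns Gibbs distributions that combine a PCFG with finite-state features of the sentence, such as the bigram features considered by Mark, Miller, and Grenander (1996).

**Corollary 3**

Let $p$ be a PCFG with rational production probabilities. Let $\mathcal A$ be a finite automaton with nonnegative rational weights and no null moves. Write $Y(\tau)$ for the yield of $\tau$, and put

$$Z=\sum_\tau p(\tau)\,\mathcal A(Y(\tau)).$$

Deciding whether $Z$ is finite, and comparing it with a given rational number, are in $\mathrm P^{\mathrm{PosSLP}}$. In particular, this holds for the probability that a sentence is accepted by a deterministic finite automaton, with no restriction on the nesting of critical components.

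**Proof**

Rewrite the grammar so that every right-hand side has length at most two. Form its product with $\mathcal A$, with a symbol $[sAt]$ for each nonterminal $A$ and each pair of states. The parses of the product are pairs consisting of a parse of $p$ and a path of $\mathcal A$ on its yield, and their weights multiply. Add a start symbol to account for the initial and final weights of $\mathcal A$.

The resulting grammar has polynomial size and partition number $Z$. If it has no parse, then $Z=0$. Otherwise reduce it and apply Corollary 1. □

## References

Abney, Steven, David McAllester, and Fernando Pereira. 1999. Relating probabilistic grammars and automata. In *Proceedings of the 37th Annual Meeting of the Association for Computational Linguistics*, pages 542–549.

Allender, Eric, Peter Bürgisser, Johan Kjeldgaard-Pedersen, and Peter Bro Miltersen. 2009. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38(5):1987–2006.

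Basu, Saugata, Richard Pollack, and Marie-Françoise Roy. 2006. *Algorithms in Real Algebraic Geometry*. Second edition. Springer.

Chi, Zhiyi. 1999. Statistical properties of probabilistic context-free grammars. *Computational Linguistics*, 25(1):131–160.

Esparza, Javier, Stefan Kiefer, and Michael Luttenberger. 2010. Computing the least fixed point of positive polynomial systems. *SIAM Journal on Computing*, 39(6):2282–2335.

Esparza, Javier, Antonín Kučera, and Richard Mayr. 2006. Model checking probabilistic pushdown automata. *Logical Methods in Computer Science*, 2(1).

Etessami, Kousha, Alistair Stewart, and Mihalis Yannakakis. 2012. Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. In *Proceedings of the 44th ACM Symposium on Theory of Computing*. arXiv:1201.2374.

Etessami, Kousha, Alistair Stewart, and Mihalis Yannakakis. 2013. Stochastic context-free grammars, regular languages, and Newton's method. In *Proceedings of the 40th International Colloquium on Automata, Languages, and Programming*. arXiv:1302.6411.

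Etessami, Kousha, Dominik Wojtczak, and Mihalis Yannakakis. 2010. Quasi-birth-death processes, tree-like QBDs, probabilistic 1-counter automata, and pushdown systems. *Performance Evaluation*, 67(9):837–857.

Etessami, Kousha and Mihalis Yannakakis. 2009. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *Journal of the ACM*, 56(1).

Mark, Kevin E., Michael I. Miller, and Ulf Grenander. 1996. Constrained stochastic language models. In S. E. Levinson and L. Shepp, editors, *Image Models (and Their Speech Model Cousins)*. Springer, pages 131–140.

Meini, Beatrice and Federico Poloni. 2011. A Perron iteration for the solution of a quadratic vector equation arising in Markovian binary trees. *SIAM Journal on Matrix Analysis and Applications*, 32(1):248–261.

Nederhof, Mark-Jan and Giorgio Satta. 2008. Computing partition functions of PCFGs. *Research on Language and Computation*, 6(2):139–162.

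Smith, Noah A. and Mark Johnson. 2007. Weighted and probabilistic context-free grammars are equally expressive. *Computational Linguistics*, 33(4):477–491.

Stewart, Alistair, Kousha Etessami, and Mihalis Yannakakis. 2015. Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata. *Journal of the ACM*, 62(4).

Tiwari, Prasoon. 1992. A problem that is easier to solve on the unit-cost algebraic RAM. *Journal of Complexity*, 8(4):393–397.

Traub, Joseph F. 1964. *Iterative Methods for the Solution of Equations*. Prentice-Hall.

Winkler, Tobias and Joost-Pieter Katoen. 2023. On certificates, expected runtimes, and termination in probabilistic pushdown automata. In *Proceedings of the 38th ACM/IEEE Symposium on Logic in Computer Science*.
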